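# Sharp Worst-Case Rates for One Round of Support Cluster Machines with Smooth Kernels

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Support Cluster Machines (SCMs) replace the negative class by $k$ weighted centroids, chosen by kernel $k$-means, before training a Support Vector Machine (SVM). This paper determines the worst-case cost of one such replacement. We assume that the samples lie in the unit ball of $\mathbb R^d$, $d\ge2$, and that the feature map is smooth and bi-Lipschitz, as for linear and Gaussian kernels. The penalty $C$ and the class sizes satisfy $Cn^+\le1$ and $Cn^-\le r$. Put $\Lambda=rk^{-1-2/d}$. For $k\ge3$ and an optimal $k$-means partition, the worst-case error in the dual objective is $\Theta(\min\{1,\Lambda^{1/(d+1)}\})$. For the linear kernel, the worst-case tilt of the hyperplane is $\Theta(\min\{1,\Lambda^{1/(2d+1)}\})$. The constants are independent of $d$, $k$ and $r$. For the linear kernel and fixed $d,r$, exactly minimizing the perturbation of the kernel matrix gives the same dual rate. In that setting the best partition that ignores the positive class attains the strictly faster rate $\Theta(k^{-2/d})$.

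**Keywords:** Support Vector Machines, Kernel $k$-means, Imbalance, Quantization, Lower Bounds

## 1. INTRODUCTION

This paper asks how accurate an SVM can be when its majority class is known only through $k$-means centroids.

### 1.1 Motivation

Yuan, Li and Zhang [13] proposed SCMs for large imbalanced data sets and justified them in two steps. They bounded the error of the dual solution by the Frobenius norm $\varepsilon$ of the perturbation of the kernel matrix. They then showed that minimizing $\varepsilon$ and kernel $k$-means have the same spectral relaxation. They also observed that the safety of discarding samples depends on how nearly parallel the approximate and the true hyperplanes are.

Their analysis leaves three questions. How fast do the errors decrease with $k$, and how do they depend on the imbalance? How far can the hyperplane tilt? Would another partition do better? An estimate that is linear in the quantization error gives $O(k^{-1/d})$ for the objective, and hence $O(k^{-1/(2d)})$ for the weight vector. A smooth loss would give $O(k^{-2/d})$ for the objective, because centroids cancel first-order terms. We show that neither objective rate is the right one for the hinge loss.

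### 1.2 Our Results

All results concern one round of clustering and training, with exact centroids and unclustered positives. The samples lie in the unit ball of $\mathbb R^d$, with $d\ge2$, $k\ge3$, $Cn^+\le1$ and $Cn^-\le r$. Write

$$\beta=\frac{d+2}{d(d+1)}.$$

1. For smooth bi-Lipschitz feature maps and optimal $k$-means partitions, the worst-case dual error is $\Theta(\min\{1,r^{1/(d+1)}k^{-\beta}\})$. The worst-case primal error is $\Theta(rk^{-\beta})$. These rates are the same for clustering in the input space and in the feature space. Shifting the bias reduces the primal error to $O(r^{1/(d+1)}k^{-\beta})$.

2. For the linear kernel and optimal $k$-means partitions, the worst-case tilt is $\Theta(\min\{1,r^{1/(2d+1)}k^{-(d+2)/(d(2d+1))}\})$.

3. For the linear kernel and fixed $d,r$, exact minimizers of $\varepsilon$ also have worst-case dual error $\Theta(k^{-\beta})$. The best partition that depends only on the negative class has worst-case dual error $\Theta(k^{-2/d})$.

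### 1.3 Organization

Section 2 fixes the model. Section 3 gives the matching bounds for $k$-means, and Section 4 treats other partitions. Section 5 concludes. The proofs are in the appendices.

## 2. PRELIMINARIES

### 2.1 SVMs and SCMs

Let $B$ be the closed unit ball of $\mathbb R^d$, $d\ge2$. For $L\ge1$, a $C^1$ map $\Phi$ from $B$ to a Hilbert space is *$L$-regular* if

$$L^{-1}|x-y|\le\|\Phi(x)-\Phi(y)\|\le L|x-y|,\qquad \|D\Phi(x)-D\Phi(y)\|_{\rm op}\le L|x-y|.$$

The linear kernel has $L=1$. The Gaussian kernel $K$ of bandwidth $\sigma$ is regular with $L$ depending only on $\sigma$. Indeed, $\|\Phi(x)-\Phi(y)\|^2=2-2K(x,y)$, and second directional derivatives of $\Phi$ have norm at most $\sqrt3/\sigma^2$.

An *instance* consists of a penalty $C$ and nonempty positive and negative classes in $B$, with $Cn^+\le1$ and $Cn^-\le r$. Here $r\ge1$ is an integer, and samples may repeat. When $C=1/n^+$, the number $r$ bounds the imbalance ratio. Let $\nu$ and $\mu$ give mass $C$ to each positive and each negative sample, respectively. With $\ell(x)=\langle w,\Phi(x)\rangle+b+1$, the SVM minimizes

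$$P(w,b)=\tfrac12\|w\|^2+\int(2-\ell)_+\,d\nu+\int\ell_+\,d\mu .$$

Its dual variables $a=\alpha/C\in[0,1]$ satisfy $\int a\,d\nu=\int a\,d\mu$, and the dual minimizes

$$G(a)=\tfrac12\|w(a)\|^2-\int a\,d\nu-\int a\,d\mu,\qquad w(a)=\int a\Phi\,d\nu-\int a\Phi\,d\mu .$$

The KKT conditions require $w=w(a)$ and the following:

- A negative sample has $a=1$ if $\ell>0$, and $a=0$ if $\ell<0$.
- A positive sample has $a=1$ if $\ell<2$, and $a=0$ if $\ell>2$.

Let $\pi$ partition the negatives into at most $k$ clusters. For a sample $x$, let $\bar x$ and $\bar\ell(x)$ be the means of the samples and of $\ell$ over its cluster. The SCM uses the feature-space centroids, weighted by cluster size. Its objective $\tilde P$ is therefore $P$ with $(\bar\ell)_+$ in the last integral, and $\tilde P\le P$ by Jensen's inequality. Its KKT conditions are those above, with $a$ constant on clusters and with $\bar\ell$ replacing $\ell$ on the negatives.

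Let $(w^*,b^*,a^*)$ solve the SVM and let $(\tilde w,\tilde b,\tilde a)$ solve the SCM. Since $P(0,-1)\le2$, both weight vectors have norm at most 2. We study

$$\begin{aligned}
E_{\rm dual}&=G(\tilde a)-G(a^*)=\min P-\min\tilde P,\\
E_{\rm primal}&=P(\tilde w,\tilde b)-\min P,\\
E_{\rm tilt}&=\operatorname{dist}(w^*,\mathbb R\tilde w).
\end{aligned}$$

The first is the objective error bounded in [13, Theorem 3]. The last equals $\|w^*\|$ times the sine of the angle between the two hyperplanes. Both are at most 2.

### 2.2 Kernel k-means and Stable Partitions

The clustering may use its own $L$-regular map $\Psi$. The choice $\Psi=\Phi$ is feature-space clustering, and $\Psi(x)=x$ is input-space clustering. Let $\rho(x)$ be the distance from $\Psi(x)$ to the mean of $\Psi$ over the cluster of $x$. Put

$$J(\pi)=\int\rho^2\,d\mu,\qquad \Lambda=rk^{-1-2/d}.$$

Our upper bounds need only local optimality. A *move* picks a negative sample $x_0$ and forms a new cluster from all negatives $x$ with $\|\Psi(x)-\Psi(x_0)\|<\rho(x)$. If there are then $k+1$ clusters, it merges two of them. A partition into at most $k$ clusters is *stable* if $J(\pi)\le16L^2k\Lambda$ and no move lowers $J$ by more than $\Lambda$.

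By comparing volumes, an $s$-separated subset of $B$ with at least two points has at most $(4/s)^d$ points. The Voronoi partition of a maximal $4k^{-1/d}$-separated set of negatives thus has at most $k$ clusters and cost at most $16L^2k\Lambda$. It follows that every minimizer of $J$ is stable. It also follows that at most $16L^2k$ moves lead from this Voronoi partition to a stable one.

Below, $A$ denotes a positive constant that depends only on $L$ and may change from line to line.

## 3. THE EFFECTS OF K-MEANS ON SCMS

### 3.1 Upper Bounds

Cao and Boley [1] also argue theoretically for kernel $k$-means representatives. Nguyen *et al.* [11] and Cortes *et al.* [3] study how a perturbed kernel matrix changes the classifier. Hsieh *et al.* [6] bound the dual error of a block-diagonal approximation, and Park and Klabjan [12] refine clusters until the solution is exact. To our knowledge, matching worst-case rates in $k$ were not known for SVMs trained on $k$-means centroids.

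The closest results come from quantization theory. Lemaire *et al.* [8] prove that optimal quantizers integrate a hinge function with error $O(k^{-2})$, for a fixed regular density on the line. Graf *et al.* [5] compare the gain from inserting a center with the cost of deleting one. We use their comparison, and apply it only near the margin surface $\ell=0$.

A centroid misrepresents the hinge loss only when a sample and its centroid are separated by this surface. Define the *crossing depth* of a negative sample by

$$\kappa(x)=\begin{cases}|\ell(x)|&\text{if }\ell(x)\bar\ell(x)\le0,\\0&\text{otherwise.}\end{cases}$$

**THEOREM 1.** *Let $\Phi,\Psi$ be $L$-regular and let $\pi$ be a stable partition of an instance. For all $\|w\|\le2$, all $b$ and all $t>0$,*

$$\mu\{\kappa>t\}\le(A/t)^{d+1}\Lambda .$$

See Appendix A for the proof. The corresponding estimate for $\rho$ has exponent $d+2$. Crossing a hypersurface saves one power of $t$, which leads to the following bounds.

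**THEOREM 2.** *Let $\Phi,\Psi$ be $L$-regular. For every instance, every stable partition and every SCM solution,*

$$E_{\rm dual}\le A\min\{1,\Lambda^{1/(d+1)}\},\qquad E_{\rm primal}\le A\,rk^{-\beta}.$$

*The shift $h=A\Lambda^{1/(d+1)}$ gives $P(\tilde w,\tilde b-h)-\min P\le3h$. If $\Phi(x)=\Psi(x)=x$, then also*

$$E_{\rm tilt}\le A\min\{1,\Lambda^{1/(2d+1)}\}.$$

See Appendix B for the proof. Strong convexity alone would give the tilt exponent $1/(2d+2)$. The improvement arises because a sample that causes tilt must lie near both margin hyperplanes, and hence near a set of codimension two.

### 3.2 Lower Bounds

None of the three error bounds can be improved, even if $k$-means is solved exactly.

**THEOREM 3.** *Let $d\ge2$, $k\ge3$ and $r\ge1$, and let $\Phi,\Psi$ be any $L$-regular maps. For each statement below there is an instance on which $J$ has a unique minimizer, and the SCM built on this minimizer satisfies the statement.*

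*(a) $E_{\rm dual}\ge A^{-1}\min\{1,\Lambda^{1/(d+1)}\}$.*

*(b) $E_{\rm primal}\ge A^{-1}rk^{-\beta}$.*

*(c) $E_{\rm tilt}\ge A^{-1}\min\{1,\Lambda^{1/(2d+1)}\}$, provided that $\Phi(x)=\Psi(x)=x$.*

See Appendix C for the proof. The examples show how imbalance does harm. A cloud of easy negatives has no influence on the SVM, yet each center placed there is worth about $\Lambda$ to $k$-means. Meanwhile about $h^{1-d}$ pairs of negatives, of constant total mass, straddle the margin surface at a distance of order $h$. Separating one pair is worth about $h^{d+1}$. When this is below $\Lambda$, the centers go to the cloud and every pair collapses onto the margin. For (c), the pairs are confined to a strip of width about $\sqrt h$, where a displacement of order $h$ produces a rotation of order $\sqrt h$.

The constants do not depend on $d$. In particular, the worst-case dual error stays above a positive constant for all $3\le k\le2^d$.

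## 4. OTHER CHOICES OF THE PARTITION

### 4.1 Minimizing the Kernel Perturbation

Let $\mathbf Q$ be the signed kernel matrix of all samples, and let $\tilde{\mathbf Q}$ be obtained by replacing each negative by its centroid. In [13], $k$-means is a surrogate for minimizing $\varepsilon=\|\mathbf Q-\tilde{\mathbf Q}\|_F$. For the related covariance loss, Jain *et al.* [7] obtain the optimal dimension-free bound with a partition other than $k$-means. One might therefore hope to improve the exponent $\beta$ by minimizing $\varepsilon$ exactly. Put

$$S_\pi=\int\bar x\bar x^T\,d\mu+\int xx^T\,d\nu .$$

**THEOREM 4.** *Let $\Phi(x)=x$, and let $\pi$ minimize $\varepsilon$ among partitions of the negatives into at most $k$ clusters. Then $\pi$ minimizes $J$ for the map $\Psi(x)=S_\pi^{1/2}x$. For fixed $d\ge2$ and $r$, the worst-case values of $E_{\rm dual}$ and $E_{\rm primal}$ over instances and such minimizers are $\Theta(k^{-\beta})$ as $k\to\infty$.*

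See Appendix D for the proof. The first assertion is an unrelaxed counterpart of [13, Theorem 5]. The second shows that, in fixed dimension, the exponent $\beta$ is inherent in the Frobenius criterion.

### 4.2 The Best Partition of the Negative Class

Centroids themselves permit a better rate. The upper bound below adapts known tools. It uses the reweighting method of Chazelle and Welzl [2], in the spirit of Matoušek's partitions for zonotope approximation [9]. It also uses Minty's parametrization [10], much as Dudley [4] uses an outer sphere to approximate convex bodies.

**THEOREM 5.** *Fix $d\ge2$, $r$, and a linear or Gaussian kernel. Every instance has a partition into at most $k$ clusters, depending only on its negatives, with $E_{\rm dual}+E_{\rm primal}=O(k^{-2/d})$. For the linear kernel, every deterministic rule that ignores the positives has worst-case $E_{\rm dual}=\Omega(k^{-2/d})$.*

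See Appendix E for the proof. Thus, for these kernels and fixed $d,r$, guaranteeing dual error $\tau$ takes $\Theta(\tau^{-d(d+1)/(d+2)})$ clusters with $k$-means, while $O(\tau^{-d/2})$ well-chosen clusters suffice. The ratio of the exponents tends to 2 as $d$ grows.

## 5. CONCLUSIONS

For regular kernels and $Cn^+\le1$, we have determined the worst-case objective errors of one SCM round with optimal $k$-means, jointly in the number of clusters, the dimension and the imbalance. For the linear kernel we have also determined the worst-case tilt.

Several questions remain. Our examples depend on $k$ and have overlapping classes, so a fixed distribution may allow faster rates. We have not analyzed the pseudo-centers or the later shrinking rounds of [13]. The sharp tilt for the Gaussian kernel and the sharp dependence on large $Cn^+$ are also left open.

## APPENDIX

## A. PROOF OF THEOREM 1

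The first lemma adapts inequalities (3.4) and (3.5) of [5] to stable partitions in feature space.

**Lemma 1.** *Let $\pi$ be stable. If a set $U$ of negatives has diameter at most $s/(2L)$, and $\rho\ge s>0$ on $U$, then $\mu(U)\le A\Lambda/s^2$.*

*Proof.* Start a move at any $x_0\in U$. Forming the new cluster lowers $J$ by at least $\frac34s^2\mu(U)$.

Suppose that there are now $k+1$ clusters. More than $k/2+1$ of them have both mass at most $4r/k$ and cost at most $64L^2\Lambda$. In each of these, select a sample whose image is nearest to the centroid. Two selected samples are within $8k^{-1/d}$ of each other. Let their clusters have masses $\mu_1,\mu_2$ and centroids $m_1,m_2$. Merging them costs at most

$$\min\{\mu_1,\mu_2\}\|m_1-m_2\|^2\le3\Big(2\cdot64L^2\Lambda+\frac{4r}{k}\,64L^2k^{-2/d}\Big)=1152L^2\Lambda .$$

Stability gives $\frac34s^2\mu(U)\le1153L^2\Lambda$. ∎

Since $\|w\|\le2$, the gradient $\nabla\ell$ is bounded by $2L$ and is $2L$-Lipschitz.

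**Lemma 2.** *For $0<s\le2$ and $g>0$, the set $Z=\{y\in B:\ell(y)=t,\ |\nabla\ell(y)|\ge g\}$ is covered by at most $A^ds^{1-d}/g$ balls of radius $s$.*

*Proof.* We may assume $g\le2L$. If $g\le s$, cover all of $B$. Otherwise cover $B$ by $(A/g)^d$ convex subsets of diameter at most $g/(4L)$. For $y_0,y,y'\in Z$ in one subset, the mean value theorem gives

$$|\langle\nabla\ell(y_0),y-y'\rangle|\le\tfrac g2|y-y'|.$$

Projection onto $\nabla\ell(y_0)^\perp$ therefore retains at least half of each such distance. Hence the subset contains at most $(Ag/s)^{d-1}$ points of $Z$ that are $s$-separated. Multiply the two counts. ∎

We now prove the theorem. As $\kappa\le|\ell-\bar\ell|\le4L$, assume $t\le4L$. Put $u^2=t/(8L^5)$. Call a cluster *wide* if the mean $v$ of $\rho^2$ over it exceeds $2u^2$, and *narrow* otherwise.

*Wide clusters.* Covering $B$ and applying Lemma 1 gives $\mu\{\rho\ge s\}\le A^d\Lambda s^{-d-2}$. On a wide cluster, the mean of $\rho^2\mathbf 1\{\rho\ge u\}$ is at least $u^2$. Summing over the scales $s=2^iu$, the total mass of the wide clusters is at most

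$$u^{-2}\int_{\rho\ge u}\rho^2\,d\mu\le A^d\Lambda u^{-d-2}\le A^d\Lambda t^{-d-1}.$$

*Narrow clusters.* A variance is half the mean squared pairwise distance, so the mean of $|x-\bar x|^2$ over a cluster is at most $L^2v$. By Taylor's formula at $\bar x$, the cluster means of $\Phi$ and $\Psi$ are within $L^3v/2\le t/(8L^2)$ of $\Phi(\bar x)$ and $\Psi(\bar x)$.

Consider a sample in a narrow cluster with $\ell(x)>t$ and $\bar\ell(x)\le0$. The opposite signs are handled symmetrically. We have $\ell(\bar x)\le t/4$, so $|x-\bar x|>t/(4L)$, and

$$\rho(x)\ge\frac{|x-\bar x|}{L}-\frac{t}{8L^2}\ge\frac{|x-\bar x|}{2L}.\tag{1}$$

For $s=2^it/(4L)\le2$ with $i\ge0$, let $U_s$ consist of these samples with $s\le|x-\bar x|<2s$. We claim that $A^ds^{2-d}/t$ balls of radius $3s$ cover $U_s$.

If $t\le32Ls^2$, a cover of $B$ suffices. Otherwise, consider the segment from $\bar x$ to $x$. Somewhere on it $|\nabla\ell|\ge t/(4s)$, and along it the gradient changes by at most $4Ls<t/(8s)$. The segment thus contains a point with $\ell=t$ and $|\nabla\ell|\ge t/(8s)$. Lemma 2 proves the claim.

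Cut each ball into $A^d$ pieces of diameter at most $s/(4L^2)$. By (1) and Lemma 1, $\mu(U_s)\le A^d\Lambda s^{-d}/t$. The sum over $s$ is at most $A^d\Lambda t^{-d-1}$. ∎

## B. PROOF OF THEOREM 2

Let $\ell$ and $\kappa$ belong to $(\tilde w,\tilde b)$. Integrating Theorem 1 gives

$$\int(\kappa-h)_+\,d\mu\le A^{d+1}\Lambda h^{-d}\qquad(h>0).\tag{2}$$

Put $\chi=\mathbf 1\{\bar\ell>0\}$. It is constant on clusters, so $\int(\bar\ell)_+d\mu=\int\chi\ell\,d\mu$.

*Primal error.* Pointwise, $\ell_+-\chi\ell\le\kappa$. Hence

$$E_{\rm dual}+E_{\rm primal}=(P-\tilde P)(\tilde w,\tilde b)\le\int\kappa\,d\mu\le rh+A^{d+1}\Lambda h^{-d}.\tag{3}$$

Take $h=A(\Lambda/r)^{1/(d+1)}=Ak^{-\beta}$.

*Dual error and bias shift.* Checking the cases $\chi=0$ and $\chi=1$ gives

$$(\ell-h)_+-\chi\ell\le(\kappa-h)_++h\chi .$$

The KKT conditions give $\int\chi\,d\mu\le\int\tilde a\,d\mu=\int\tilde a\,d\nu\le1$. Lowering the bias by $h$ raises the loss of the positives by at most $h$. By (2),

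$$P(\tilde w,\tilde b-h)-\min\tilde P\le2h+A^{d+1}\Lambda h^{-d}.$$

For $h=A\Lambda^{1/(d+1)}$ the right side is $3h$. Both claims follow from $\min\tilde P\le\min P\le P(\tilde w,\tilde b-h)$.

*Tilt.* Let $\Phi(x)=\Psi(x)=x$ and $T=E_{\rm tilt}$, and let $\ell^*$ belong to $(w^*,b^*)$. The equality constraint cancels the bias terms, so

$$T^2\le|w^*-\tilde w|^2=\int(a^*-\tilde a)(\ell^*-\ell)\,d\nu+\int(a^*-\tilde a)(\ell-\ell^*)\,d\mu .$$

By the KKT conditions the first integrand is nonpositive. If the second is positive, then either $\ell>\ell^*\ge0\ge\bar\ell$ or $\ell<\ell^*\le0\le\bar\ell$. With $U=\{|\ell^*|<|\ell|=\kappa\}$, we obtain

$$T^2\le\int_U|a^*-\tilde a|\,\kappa\,d\mu,\qquad\text{and}\qquad\int|a^*-\tilde a|\,d\mu\le2.\tag{4}$$

If $\tilde w=0$, then $\kappa=0$ and $T=0$. So assume $\tilde w\ne0$ and $T>0$. Write $w^*=\lambda u_1+Tu_2$, where $u_1=\tilde w/|\tilde w|$ and $u_2$ are orthonormal and $|\lambda|,T\le2$.

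Let $V_t=U\cap\{t<\kappa\le2t\}$ be nonempty, and put $s=t/|\tilde w|\ge t/2$. On $V_t$ we have $\rho\ge s$, so $s\le2$. For $x,x'\in V_t$,

$$|\langle u_1,x-x'\rangle|\le4s,\qquad T|\langle u_2,x-x'\rangle|\le4t+8s\le16s .$$

Thus $A^ds^{2-d}/T$ sets of diameter at most $s/2$ cover $V_t$. Lemma 1 gives $\mu(V_t)\le A^d\Lambda t^{-d}/T$. Split (4) at $\kappa=h$ and sum over $t=2^ih$. Since $d\ge2$,

$$T^2\le2h+A^d\Lambda h^{1-d}/T .$$

The choice $h=T^2/4$ gives $T^{2d+1}\le A^d\Lambda$. ∎

## C. PROOF OF THEOREM 3

We specify instances by rational masses, which are realized by repeating samples with a suitable $C$. An *atom* is the set of all negatives at one point. We repeatedly use that a maximal $s$-separated subset of an $m$-dimensional ball of radius $R$ has at least $(R/s)^m$ points.

**Lemma 3.** *Let $\Psi$ be any map. Suppose that the negatives form $k$ sites, each consisting of one atom or of a pair of atoms. Suppose that every pair has $k$-means cost at most $\theta$, where $\theta>0$, and that atoms $x,x'$ of different sites satisfy*

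$$\min\{\mu(x),\mu(x')\}\,\|\Psi(x)-\Psi(x')\|^2>8\theta.\tag{5}$$

*Then the sites form the unique minimizer of $J$.*

*Proof.* In an optimal partition each sample belongs to a nearest centroid. Send each atom, as a whole, to one of its nearest centroids. This forms at most $k$ groups and leaves the total cost unchanged.

Call an atom cheap if it contributes at most $2\theta$. By (5), the cheap atoms of a group belong to one site. Call a group mixed if it meets several sites. A mixed group of $q$ atoms has at least $\max\{1,q-2\}\ge(q-1)/2$ atoms that are not cheap, so it costs more than $(q-1)\theta$.

Let there be $j$ pairs, of which $i$ are groups. There are $k+j$ atoms, so $q-1$ sums to at least $j-i$ over the mixed groups. If a mixed group existed, the total cost would exceed the cost of those $i$ pairs plus $(j-i)\theta$. It would then exceed the cost of the sites, a contradiction.

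So the groups are the sites. This holds however ties are broken, so there are no ties, and the original partition also consists of the sites. ∎

### C.1 Parts (a) and (b)

Let $R=1/(4L^2)$ and $p=R\mathbf e_d$, and put

$$w_0=\tfrac1{32}(\Phi(p)-\Phi(0)),\qquad\ell_0(x)=\langle w_0,\Phi(x)-\Phi(0)\rangle .$$

For $|x|\le R$, the vector $\partial_d\Phi(x)$ is within $2LR=1/(2L)$ of $(\Phi(p)-\Phi(0))/R$, whose norm is at least $1/L$. Hence $\partial_d\ell_0\ge R/(64L^2)$ there. Also $|\nabla\ell_0|\le1/128$ on $B$. Consequently there is $\sigma\in(0,R/8]$, depending only on $L$, with two properties:

- If $y\perp\mathbf e_d$, $|y|\le\sigma$ and $|t|\le\sigma$, then the line $y+\mathbb R\mathbf e_d$ has a point of norm at most $R/4$ at which $\ell_0=t$.
- On the ball $B'$ of radius $\sigma$ about $-p/2$, we have $\ell_0<0$.

Take $W=1$ for (a) and $W=r$ for (b). For a small constant $\eta=\eta(L)$, put

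$$h=\min\{1,(\Lambda/W)^{1/(d+1)}\},\qquad j=\lceil h^{1-d}/4\rceil,\qquad\delta=\eta h .$$

Since $h\ge k^{-\beta}$ and $\beta(d-1)\le1$, we have $j\le\lceil k/4\rceil\le k-2$. Choose $(\sigma h/2)$-separated points $0,y_1,\dots,y_j$ of norm at most $\sigma$ in $\mathbf e_d^\perp$. Let $x_i^\pm$ be the points on the line through $y_i$, given by the first property, at which $\ell_0=\pm\delta$. Then $|x_i^+-x_i^-|\le A\delta$. The instance is as follows.

| Location | Negative mass | Positive mass |
|---|---|---|
| $p$ | $0$ | $1/32$ |
| $0$ | $W/4$ | $0$ |
| each $x_i^\pm$ | $W/(8j)$ | $1/(64j)$ |
| each of $k-j-1$ points of $B'$, $\sigma k^{-1/d}$-separated | $r/(4k)$ | $0$ |

The positive mass is $1/16$, and the negative mass is at most $3r/4$.

*The partition.* Take as sites the pairs $\{x_i^+,x_i^-\}$ and the remaining single atoms. Each pair costs at most $A\eta^2Wh^2/j$. The left side of (5) is at least $A^{-1}\min\{Wh^2/j,\Lambda\}$, and $\Lambda\ge Wh^{d+1}\ge Wh^2/(4j)$. So Lemma 3 applies for small $\eta$.

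*The SCM solution.* Put $q=1/(8W)$. Give multiplier 1 to the positives, $q$ to the negatives at $0$ and in the pairs, and 0 to those in $B'$. These multipliers are feasible. The two classes cancel at each $x_i^\pm$, so $w(a)=w_0$. We have $\bar\ell_0=0$ at the origin and on the pairs, $\ell_0<0$ on $B'$, and $\ell_0<2$ everywhere. Thus $\ell_0$ satisfies the KKT conditions of the SCM. The weight vector is unique by strict convexity, and the bias is unique because $0<q<1$.

*Part (a).* Change the negative multipliers to $2q$ at each $x_i^+$ and to 0 at each $x_i^-$. This is feasible for the SVM and preserves the linear part of $G$. It replaces $w_0$ by $w_0-v$, where

$$v=\frac1{64j}\sum_i\big(\Phi(x_i^+)-\Phi(x_i^-)\big),\qquad\langle w_0,v\rangle=\frac\delta{32},\qquad\|v\|\le A\delta .$$

Hence $E_{\rm dual}\ge\delta/32-A\delta^2\ge\delta/64$ for small $\eta$.

*Part (b).* Lower the bias by $\delta$. The true loss of the negatives falls by $W\delta/8$, and that of the positives rises by $\delta/16$. Hence $E_{\rm primal}\ge W\delta/16=\eta rk^{-\beta}/16$.

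### C.2 Part (c)

For a small absolute constant $\eta$, put

$$h=\min\{1,\Lambda^{2/(2d+1)}\},\qquad j=2\lceil h^{3/2-d}/4\rceil,\qquad\delta=4\eta^2h .$$

Since $(d+2)(2d-3)\le d(2d+1)$, we have $h^{3/2-d}\le k$. So $j\le2\lceil k/4\rceil\le k-1$.

Consider the points of $\mathbf e_d^\perp$ whose first coordinate lies in $[\eta\sqrt h,2\eta\sqrt h]$ and whose other coordinates form a vector of norm at most $\eta$. This set contains at least $h^{-1/2}h^{2-d}$ points that are $\eta h$-separated. Choose $j/2$ of them and set $q_i=3/4$ for these. Add their reflections in the first coordinate, with $q_i=1/4$. Call the resulting points $y_1,\dots,y_j$. Let $B'$ now be the ball of radius $1/4$ about $-\mathbf e_d/2$.

| Location | Negative mass | Positive mass |
|---|---|---|
| $\mathbf e_d$ | $0$ | $1/8$ |
| $0$ | $1/4$ | $0$ |
| each $y_i\pm\delta\mathbf e_d$ | $1/(8j)$ | $q_i/(8j)$ |
| each of $k-j-1$ points of $B'$, $(k^{-1/d}/4)$-separated | $r/(4k)$ | $0$ |

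*The partition.* Each pair costs $4\eta^4h^2/j$. The left side of (5) is at least $A^{-1}\min\{\eta^2h^2/j,\Lambda\}$, and $\Lambda\ge h^{d+1/2}\ge h^2/(2j)$. So Lemma 3 applies for small $\eta$.

*The SCM solution.* Give multiplier 1 to the positives, $1/2$ to the origin, $q_i$ to the negatives of pair $i$, and 0 to $B'$. The KKT conditions hold with $\tilde w=\mathbf e_d/8$ and $\ell(x)=\langle\tilde w,x\rangle$.

*The SVM solution.* Change the negative multipliers to 1 at $y_i+\delta\mathbf e_d$ and to 0 at $y_i-\delta\mathbf e_d$. Feasibility is preserved because the $q_i$ have mean $1/2$. By reflection symmetry, the new weight vector is

$$w^*=\frac{\mathbf e_d}8+\frac1{8j}\sum_i\big((2q_i-1)y_i-\delta\mathbf e_d\big)=\frac{1-\delta}8\,\mathbf e_d+\gamma\mathbf e_1,\qquad\frac{\eta\sqrt h}{16}\le\gamma\le\frac{\eta\sqrt h}8 .$$

Let $\ell^*(x)=\langle w^*,x\rangle$. For small $\eta$,

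$$|\ell^*(y_i)|\le\eta^2h/4<(1-\delta)\delta/8 .$$

So $\ell^*$ is positive on the upper atom of each pair and negative on the lower one. It vanishes at the origin, is negative on $B'$, and is below 2 everywhere. These are the KKT conditions of the SVM. Hence $E_{\rm tilt}=\gamma\ge\eta\sqrt h/16$. ∎

## D. PROOF OF THEOREM 4

Let $\Sigma=\int xx^T\,d(\mu+\nu)$. Averaging the Gram matrix over blocks is an orthogonal projection. So, as in [13, Appendix D],

$$C^2\varepsilon^2=\|\Sigma\|_F^2-\|S_\pi\|_F^2 .$$

Thus $\pi$ maximizes $\|S_\pi\|_F$. By the Cauchy–Schwarz inequality, $\operatorname{tr}(S_\pi S_{\pi'})\le\operatorname{tr}(S_\pi^2)$ for every competing partition $\pi'$. The $k$-means cost of $\pi'$ under the map $S_\pi^{1/2}$ is $\operatorname{tr}(S_\pi(\Sigma-S_{\pi'}))$. This proves the first assertion.

*Upper bound.* The matrix $M=(S_\pi/(r+1))^{1/2}$ maps $B$ into $B$, and $\pi$ is an optimal $k$-means partition of the points $Mx$. The multipliers $\tilde a$ are constant on clusters and satisfy $\int\tilde a^2\,d(\mu+\nu)\le2$. Therefore

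$$|\langle\tilde w,u\rangle|\le\sqrt{2u^TS_\pi u}=\sqrt{2(r+1)}\,|Mu|\quad\text{for all }u .$$

Hence $\tilde w=Mv$ with $|v|\le\sqrt{2(r+1)}$, and $\ell$ is an affine function of $Mx$ with bounded slope. Rescale $\ell$ and apply Theorem 1 to the points $Mx$. Then (3) gives $E_{\rm dual}+E_{\rm primal}=O(k^{-\beta})$.

*Lower bound.* Take the instance of Appendix C.1 with $\Phi(x)=x$, $L=W=1$ and $k$ large. Here $\ell_0(x)=x_d/128$. Remove $d$ of the atoms in $B'$. Add $d$ fixed, linearly independent points of $B$ with $x_d\ge1/2$, each carrying mass $1/(4d)$ of each class. The mass constraints still hold.

For every partition, the eigenvalues of $S_\pi$ now lie between two positive constants that depend only on $d$ and $r$. For small $\eta=\eta(d,r)$, Lemma 3 therefore applies to $\Psi=S_\pi^{1/2}$. By the first assertion, the minimizer of $\varepsilon$ consists of the sites.

At the new points $\delta<\ell_0<2$. Both classes there receive multiplier 1, and they cancel in the weight vector and in the equality constraint. Their changes of loss also cancel when the bias is lowered by $\delta$. So the calculations of Appendix C.1 are unchanged, and both errors are $\Omega(k^{-\beta})$. ∎

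## E. PROOF OF THEOREM 5

Here constants may depend on $d$, $r$ and the kernel, and we may assume that $k$ is large. For a cluster $U$ and $\|w\|\le2$, put

$$\Gamma_U(\ell)=\int_U\big(\ell_+-(\bar\ell)_+\big)\,d\mu,\qquad\text{so that}\qquad0\le\Gamma_U(\ell)\le2L\,\mu(U)\operatorname{diam}U .$$

Let $\Gamma=\sum_U\Gamma_U=P-\tilde P$.

### E.1 Upper Bound

By the identity in (3), it suffices to make $\Gamma(\ell)=O(k^{-2/d})$ for all $\ell$ with $\|w\|\le2$. If $\ell$ has no zero in $B$, then $\Gamma(\ell)=0$. The remaining functions have a $(1/k)$-net $\mathcal F$ in the supremum norm with $\log|\mathcal F|=O(\log^{d+1}k)$. This is immediate for the linear kernel. For a fixed Gaussian kernel on a cube, a ball of the reproducing kernel Hilbert space has logarithmic covering number $O(\log^{d+1}(1/t))$ at supremum-norm radius $t$ [14]. Passing to the net changes $\Gamma$ by $O(1/k)$.

*Selecting one cluster.* Suppose that we are given probability weights $\lambda_\ell$ on $\mathcal F$, a set of $n'$ samples and an integer $m\ge1$. The function

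$$\phi(x)=\sum_\ell\lambda_\ell\,\ell(x)_++L|x|^2$$

is convex on $B$ and has subgradients $g(x)$ of norm at most $4L$. By the pigeonhole principle there is a set $U$ of $\lceil n'/m\rceil$ samples whose images $x+g(x)$ have diameter $O(m^{-1/d})$. For $x,x'\in U$,

$$|x-x'|^2+2\langle x-x',g(x)-g(x')\rangle=O(m^{-2/d}),$$

and both terms are nonnegative. In particular $\operatorname{diam}U=O(m^{-1/d})$. For independent uniform $x,x'\in U$,

$$\mathbb E\phi(x)-\phi(\bar x)\le\mathbb E\langle g(x),x-\bar x\rangle=\tfrac12\mathbb E\langle g(x)-g(x'),x-x'\rangle=O(m^{-2/d}).$$

Taylor's formula gives $|\bar\ell-\ell(\bar x)|=O(m^{-2/d})$. Therefore

$$\sum_\ell\lambda_\ell\Gamma_U(\ell)=O(\mu(U)m^{-2/d}).\tag{6}$$

*Building the partition.* Use stages $i=0,\dots,\lceil\log_2k\rceil-1$. Stage $i$ removes clusters as above, with $m=m_i=\lceil2^{-i/2}k/16\rceil$, until at most half of the samples present at its start remain. It starts with mass $O(2^{-i})$ and creates at most $m_i$ clusters. Each is a singleton or has mass $O(2^{-i}/m_i)$. So every $\Gamma_U(\ell)$ in this stage is at most some $H_i=O(2^{-i}m_i^{-1-1/d})$.

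Let $s_\ell$ be the sum of $\Gamma_U(\ell)$ over the clusters already chosen in the stage. Select the next cluster with $\lambda_\ell$ proportional to $\exp(s_\ell/H_i)$. Since $e^t\le1+2t$ on $[0,1]$, this step increases $\log\sum_\ell\exp(s_\ell/H_i)$ by at most $2\sum_\ell\lambda_\ell\Gamma_U(\ell)/H_i$. By (6), at the end of the stage

$$\max_\ell s_\ell\le H_i\log|\mathcal F|+O(2^{-i}m_i^{-2/d})=O(2^{-i/4}k^{-2/d}),$$

where we used $d\ge2$.

After the last stage, the remaining samples have mass at most $r/k$ and form one more cluster. For large $k$ there are at most $1+\sum_im_i\le k$ clusters. Summing over the stages gives $\Gamma=O(k^{-2/d})$.

### E.2 Lower Bound

Let $\sigma=1/(2\sqrt d)$. In $[0,\sigma]^d$ place $2k$ negatives of mass $1/(4k)$ at mutual distances $\Omega(k^{-1/d})$. Add negative mass $1/2$ at $(\sigma,\dots,\sigma)$. For any partition into at most $k$ clusters, at least $k$ of the separated points are at distance $\Omega(k^{-1/d})$ from every centroid. Therefore

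$$\sum_{i=1}^d\int_0^\sigma\Gamma(x_i-t)\,dt=\frac12\int|x-\bar x|^2\,d\mu=\Omega(k^{-2/d}).$$

Choose $i$ and $t\in(0,\sigma)$ with $\Gamma(x_i-t)=\Omega(k^{-2/d})$. Let $V$ be the set of negatives with $x_i>t$, and let $m_V$ be its mean. Then $1/2\le\mu(V)\le1$. Place positive mass $\mu(V)$ at $m_V+\mathbf e_i/(4\mu(V))$, which lies in $B$.

Give multiplier 1 to the positives and to $V$, and 0 to the other negatives. The KKT conditions of the SVM hold with $w^*=\mathbf e_i/4$ and $\ell^*(x)=(x_i-t)/4$. Hence

$$E_{\rm dual}\ge(P-\tilde P)(w^*,b^*)=\tfrac14\Gamma(x_i-t)=\Omega(k^{-2/d}).\qquad∎$$
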